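# How Much Benefit Can Countervailing Causal Pathways Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-specific policy assigns treatment along some causal pathways and holds the others at a reference treatment. It can outperform every ordinary policy, because pathways that cancel in practice are no longer allowed to. In this paper, we ask how large this advantage can be. Suppose that no ordinary policy moves the distribution of a patient's record more than $\delta$ in total variation from its reference distribution. For outcomes in $[0,1]$, we find the largest possible advantage, and the largest possible direct effect, exactly, for every $\delta$ and every number of stages. The largest advantage is $\delta$ with one stage. For $\delta\le 1/2$, it increases with the number of stages to the limit $\frac{\delta}{2}\left(3+\log\frac1{2\delta}\right)$. We then show that the logarithm is due to carry-over. If a treatment acts directly for only $L$ stages, the advantage is $O(L\delta)$ however long the study lasts, even when every edge is given its own policy.

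## 1 INTRODUCTION

Chronic diseases are managed by a sequence of decisions, each informed by what has happened to the patient so far. Work on dynamic treatment regimes seeks the decision rules with the best expected outcome [11]. Mediation analysis splits the effect of a treatment into parts carried by different pathways [15, 16].

Path-specific policies combine the two. Shpitser and Sherman [17] studied their identification, and Nabi, Kanki and Shpitser [12] showed how to learn them from data. Their example is antiretroviral therapy, which acts both chemically and by changing adherence. They optimize the chemical effect while adherence behaves as it would under a reference regimen. Later work has developed estimators for related rules and effects [6, 14].

In the two-stage analysis of [12], the learned path-specific policies had higher estimated values than the learned overall policies. The authors suggest a countervailing effect [10] as the reason: a potent drug may also be a drug that patients take less reliably.

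This explanation raises a quantitative question. Could a drug be nearly inert under every policy that can actually be prescribed, in every variable that is recorded, and still be highly effective along one pathway? A long study seems to leave room for this. The two pathways feed back on each other, and each visit is a new opportunity for them to cancel.

We show that the answer is no, and compute exactly how much can be hidden in $K$ stages. To our knowledge the question has not been considered before. Inequalities from other fields [1, 3] yield bounds of order $K\delta$ and $\sqrt\delta$, neither of which is sharp. We also show that the worst case depends on how long a treatment keeps acting, and on how many different policies are combined.

Section 2 sets up the problem, and Section 3 reviews what existing inequalities say about it. Section 4 states our results. Section 5 gives numerical values and a worked example, and Section 6 concludes. All proofs are in the Appendix.

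## 2 NOTATION AND PRELIMINARIES

We use the $K$-stage model of [12], with variables $W_0,A_1,M_1,W_1,\ldots,A_K,M_K,W_K$ in temporal order. Here $A_i$ is a treatment, $M_i$ is a mediator such as adherence, and $W_i$ is the clinical state. The $W_i$ may share a hidden cause $U$. State spaces are finite, and the observed distribution $p$ is positive.

The *record* $X=(W_0,M_1,W_1,\ldots,M_K,W_K)$ contains everything but the treatments. The outcome $Y$ is any function of $X$ with values in $[0,1]$, such as a rescaled $W_K$. Overbars denote histories. We write $\mathrm{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$, and $t^+,t^-$ for the positive and negative parts of $t$.

### Overall And Path-Specific Policies

A policy $f=(f_1,\ldots,f_K)$ chooses $A_i$ from the part of the record before stage $i$. Its earlier choices are themselves functions of the record, so they need not be inputs. Let $\bar f_i(x)$ be its first $i$ choices along $x$. For two policies $f,g$, define

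$$
p_{f,g}(x)=p(w_0)\prod_{i=1}^K p\big(m_i\mid \bar g_i(x),\bar m_{i-1},\bar w_{i-1}\big)\;p\big(w_i\mid \bar f_i(x),\bar m_i,\bar w_{i-1}\big). \tag{1}
$$

We call the conditional distributions in this product *kernels*. Fix a reference treatment sequence $a'$, and put

$$
Q=p_{a',a'},\qquad P_f=p_{f,f},\qquad R_f=p_{f,a'} .
$$

Under the functional model, $Q$ is the distribution of the record under the reference, and $P_f$ is its distribution under the overall policy $f$. The edge g-formula $R_f$ is its distribution under the path-specific policy, which uses $f$ on edges into the $W_i$ and $a'$ on edges into the $M_i$ [12]. The direct and indirect effects of $f$ are

$$
\mathrm{DE}(f)=\mathbb E_{R_f}Y-\mathbb E_QY,\qquad \mathrm{IE}(f)=\mathbb E_{P_f}Y-\mathbb E_{R_f}Y .
$$

The comparison made in [12] estimates the *advantage*

$$
\mathrm{Adv}=\max_f\mathbb E_{R_f}Y-\max_f\mathbb E_{P_f}Y .
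$$

### The Visible Effect Of Treatment

The effect on $Y$ alone does not limit the advantage. With one stage and reference $0$, let $M_1=A_1$ and $Y=A_1(1-M_1)$. Every overall policy gives $Y=0$, yet the advantage is $1$. In this example, however, the treatment has an obvious effect on adherence. We therefore measure its *visible effect* on the whole record:

$$
\Delta=\max_f\ \mathrm{TV}(P_f,Q).
$$

Suppose a patient is randomized with equal probability to a policy or to the reference. Then $\Delta\le\delta$ says that a blinded reader of the record can guess the arm with probability at most $(1+\delta)/2$, whichever policy is tested.

## 3 BOUNDS FROM EXISTING INEQUALITIES

Let $P$ and $Q$ be distributions of a sequence $X_1,\ldots,X_n$. An *$n$-step splice* of $P$ and $Q$ takes the kernel of $X_j$ given its past from $P$ for $j$ of one parity, and from $Q$ for the other. If $(W_0,M_1)$ is treated as one variable, $R_f$ is a $2K$-step splice of $P_f$ and $Q$. So we need to know how far a splice $R$ can be from two distributions with $\mathrm{TV}(P,Q)\le\delta$.

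### Adapted Couplings

The product of the minima of the two kernels is a measure lying below $P$, $Q$ and $R$. Acciaio, Hou and Pammer [1] prove that its mass is at least $1-(2n-1)\delta$, and that this constant is sharp. This gives $\mathrm{TV}(R,Q)\le(2n-1)\delta$, which is uninformative for long studies.

### The Cut-And-Paste Property

A splice is the transcript of a two-party communication protocol, in which one party sends the $M_i$ and the other sends the $W_i$. The Pythagorean lemma of Bar-Yossef, Jayram, Kumar and Sivakumar [3] implies that the squared Hellinger distance between $R$ and $Q$ is at most twice that between $P$ and $Q$. Hence $\mathrm{TV}(R,Q)\le2\sqrt\delta$ for every $n$.

### Martingale Transforms

Under $R$, the likelihood ratios of $P$ and $Q$ are martingales that take turns moving. Such pairs were studied by Burkholder [4] and by Aumann and Hart [2]. Martingale transforms lose a logarithm in $L^1$, and Osękowski [13] found the sharp $L\log L$ inequality for them. These results suggest the order $\delta\log(1/\delta)$. They allow arbitrarily many steps, however, and do not give the exact value in our problem.

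Our proof borrows the bilinear function behind Burkholder's weak-type inequality, and his device of tracking a running maximum [5]. To these we add an exact count of what each step can contribute.

## 4 SHARP BOUNDS FOR PATH-SPECIFIC POLICIES

### The Largest Possible Advantage

Put $h_0=0$, and for $k\ge1$ put

$$
h_k(z)=k\,\frac{z^{1/k}-1}{z^{1/k}+1}=k\tanh\frac{\log z}{2k}.
$$

For $0<\delta<1$, define $\Phi_1(\delta)=\delta$. For $n\ge2$, define

$$
\Phi_n(\delta)=
\begin{cases}
\dfrac\delta2\Big[\,3+\displaystyle\max_{z,z'\ge1,\ z+z'=1/\delta}\big\{h_{n-1}(z)+h_{n-2}(z')\big\}\Big], & \delta\le\frac12,\\[3mm]
2\delta-\delta^2, & \delta\ge\frac12 .
\end{cases}\tag{2}
$$

Each $\Phi_n$ is continuous, and $\Phi_n(\delta)/\delta\to n$ as $\delta\to0$. Since $h_k(z)$ increases with $k$ to $\frac12\log z$ for $z\ge1$, the functions $\Phi_n$ increase to

$$
\Phi_\infty(\delta)=
\begin{cases}
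\dfrac\delta2\Big(3+\log\dfrac1{2\delta}\Big), & \delta\le\frac12,\\[2mm]
2\delta-\delta^2, & \delta\ge\frac12 .
\end{cases}
$$

**Theorem 1.** *If $\mathrm{TV}(P_f,Q)\le\delta$, then*

$$
|\mathrm{DE}(f)|\le\Phi_{2K}(\delta),\qquad |\mathrm{IE}(f)|\le\Phi_{2K-1}(\delta).
$$

*If $\Delta\le\delta$, then*

$$
-\delta\ \le\ \mathrm{Adv}\ \le\ \Phi_{2K-1}(\delta)\ \le\ \Phi_\infty(\delta).
$$

The theorem follows from a statement about arbitrary splices, Lemma 1 in the Appendix. That lemma is the sharp total variation counterpart of the Hellinger inequality in Section 3.

It also applies outside the present model. In any DAG without hidden variables, set each edge out of a treatment to $a$ or $a'$. The edge g-formula is then a splice of the two interventional distributions, once consecutive variables are grouped. If those distributions are within $\delta$, every such effect on an outcome in $[0,1]$ is at most $\Phi_\infty(\delta)$.

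### Attaining The Bounds

Our extremal models have some zero kernel entries. Mixing each kernel with a small uniform component, starting from a slightly smaller $\delta$, gives positive models with $\Delta\le\delta$ whose effects are arbitrarily close.

**Theorem 2.** *Let $K\ge1$ and $0<\delta<1$. Each of the following occurs in a model with binary variables, $Y=W_K$ and $\Delta=\delta$.*

*(a) All overall policies have the same value, and $\mathrm{Adv}=\Phi_{2K-1}(\delta)$.*

*(b) Some policy has $\mathrm{DE}(f)=\Phi_{2K}(\delta)$.*

*(c) Some policy has any prescribed pair of effects satisfying*

$$
|\mathrm{DE}|\le\Phi_{2K-1}(\delta),\qquad|\mathrm{IE}|\le\Phi_{2K-1}(\delta),\qquad|\mathrm{DE}+\mathrm{IE}|\le\delta .
$$

*(d) $\mathrm{Adv}=-\delta$.*

Thus the bounds in Theorem 1 are exact. If the number of stages is unrestricted, the closure of the set of possible pairs of effects is the hexagon in (c), with $\Phi_\infty$ in place of $\Phi_{2K-1}$.

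In the extremal model, the first variable creates a small discrepancy between the arms, spread over all patients. Each later variable removes the discrepancy for some patients and concentrates it on the rest. Its total mass stays at $\delta$, while the two pathways take turns undoing each other's work. The process ends when a likelihood ratio reaches zero.

### Treatments With Limited Carry-Over

In these models, the first treatment acts directly on every later stage. We say that a model has *carry-over at most $L$* if the kernels of $M_i$ and $W_i$ depend on the treatments only through $A_{i-L+1},\ldots,A_i$. They may still depend on the whole earlier record. This holds, for instance, if $U$ is absent and no edge leads from $A_i$ to stage $i+L$ or later.

We can treat a larger class of policies here. The general definition in [12, 17] allows a separate policy on every edge. Equivalently, each $Z\in\{M_1,W_1,\ldots,M_K,W_K\}$ has its own policy $f^Z$, which supplies the treatments in the kernel of $Z$ in (1). We call the family $\mathfrak f=(f^Z)$ an *edgewise policy*, and write $R_{\mathfrak f}$ for the resulting distribution. It identifies the response to $\mathfrak f$ when $U$ is absent, and includes $R_f$ as a special case.

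**Theorem 3.** *There is an absolute constant $c$ with the following property. If the carry-over is at most $L$ and $\Delta\le\delta$, then for every $K$ and every edgewise policy,*

$$
\mathrm{TV}(R_{\mathfrak f},Q)\le c\,L\,\delta .
$$

The proof gives $c=1300$, which we have not tried to optimize. Its idea is that ordinary policies can expose hidden cancellation by switching treatment on and off in randomly chosen periods. The dependence on $L$ in the worst case can now be determined for both classes of policies.

**Theorem 4.** *Let $K\ge L\ge1$, and consider all models with carry-over at most $L$ and $\Delta\le\delta$. Up to absolute constant factors, the supremum of $\mathrm{Adv}$ is*

$$
\delta\min\{L,\ \log(e/\delta)\}.
$$

*If the first maximum in $\mathrm{Adv}$ is taken over all edgewise policies, the supremum is of order $\min\{L\delta,1\}$.*

So a nearly inert drug can be made highly effective, but only by combining long carry-over with many conflicting treatment assignments. Holding adherence at one reference is never enough.

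## 5 ILLUSTRATIONS

### Values Of The Bound

Table 1 evaluates (2). For these values of $\delta$, three stages already allow almost as much cancellation as an unlimited number. The table can also be read in reverse. An advantage of $0.25$ requires $\Delta>0.1$, so some ordinary policy must be recognizable from a single record with accuracy above 55%.

**Table 1.** The largest possible advantage, and the bound obtained from [3].

| $\delta$ | $K=1$ | $K=2$ | $K=3$ | $K\to\infty$ | $2\sqrt\delta$ |
|---|---|---|---|---|---|
| 0.01 | 0.010 | 0.028 | 0.033 | 0.035 | 0.200 |
| 0.05 | 0.050 | 0.122 | 0.130 | 0.133 | 0.447 |
| 0.10 | 0.100 | 0.222 | 0.229 | 0.230 | 0.632 |
| 0.25 | 0.250 | 0.460 | 0.461 | 0.462 | 1.000 |

### A Two-Stage Example

In Table 2, only the first treatment decision matters.

**Table 2.** A nearly extremal model.

| | Treatment | Reference |
|---|---|---|
| $p(M_1=1)$ | $5/8$ | $1/2$ |
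| $p(W_1=1\mid M_1)$, for $M_1=0,1$ | $1/3,\ 1/5$ | $1/2,\ 0$ |
| $p(M_2=1\mid M_1,W_1)$, for $M_1W_1=00,01,10,11$ | $1,\ 0,\ 0,\ 0$ | $1,\ 1/2,\ 0,\ 1$ |
| $Y=W_2$ | $M_2$ | $M_2(1-W_1)$ |

Both arms give the records $M_1W_1M_2W_2=0011,\ 0100,\ 1000$ the probabilities $1/4,\ 1/8,\ 1/2$. They differ only in where they put the remaining mass, so $\Delta=1/8$. Every overall policy has success probability $1/4$. With adherence held at the reference, treatment succeeds with probability

$$
\tfrac12\cdot\tfrac23+\tfrac12\cdot\tfrac13\cdot\tfrac12+\tfrac12\cdot\tfrac15=\tfrac{31}{60}.
$$

The advantage is $4/15\approx0.2667$, and the bound is $\Phi_3(1/8)\approx0.2671$.

## 6 CONCLUSIONS

We have determined how far the best path-specific policy can exceed the best overall policy, given the visible effect of treatment. The answer is $\Phi_{2K-1}(\delta)$, and it tends to zero with $\delta$ uniformly in the length of the study. With bounded carry-over, the advantage is at most a constant multiple of the visible effect.

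These are worst-case statements about populations. To apply them to data one needs an upper bound on $\Delta$, which for a long record will usually require a model. The best constant in Theorem 3 remains open, even for $L=1$.

## Appendix

Appendix A expresses splices in terms of martingales. Appendix B contains the proofs.

### A: Splices And Alternating Martingales

Let $R$ be an $n$-step splice of positive distributions $P$ and $Q$, named so that the last kernel of $R$ comes from $P$. Define $u_0=v_0=0$ and

$$
u_j=\frac{Q(X_1,\ldots,X_j)}{R(X_1,\ldots,X_j)}-1,\qquad v_j=\frac{P(X_1,\ldots,X_j)}{R(X_1,\ldots,X_j)}-1,\qquad d_j=v_j-u_j .
$$

Unmarked expectations are under $R$. Both $u$ and $v$ are martingales bounded below by $-1$. The first can move only at steps $n,n-2,\ldots$, and the second only at the other steps. Hence $u_jv_j$ is also a martingale.

Put $\delta_0=\mathrm{TV}(P,Q)$. Then $\mathbb Ed_n^+=\mathbb Ed_n^-=\delta_0$ and $\mathbb E\min(u_n,v_n)=-\delta_0$. Therefore

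$$
1-\sum_x\min\{P(x),Q(x),R(x)\}=\mathbb E\min(u_n,v_n)^-=\delta_0+\mathbb E\min(u_n,v_n)^+ . \tag{3}
$$

We also need the optimality conditions in (2). Let $n\ge2$ and $\delta<1/2$, and let $(z,z')$ be a maximizer. For $k\ge1$, the derivative $h_k'$ is positive and strictly decreasing on $[1,\infty)$, with $h_k'(1)=1/2$. So $z'=1$ if $n=2$. If $n\ge3$, then $z,z'>1$ and $h_{n-1}'(z)=h_{n-2}'(z')$. Define

$$
s_0=2h_{n-1}'(z)\in(0,1),\qquad c_k=\sup_{t\ge1}\{1-s_0t+2h_k(t)\}\ \ge 0 .
$$

By concavity, the suprema for $k=n-1$ and $k=n-2$ are attained at $z$ and $z'$. Since $z+z'=1/\delta$,

$$
s_0+\delta(c_{n-1}+c_{n-2})=2\delta\,\big[1+h_{n-1}(z)+h_{n-2}(z')\big]=4\,[\Phi_n(\delta)-\delta]. \tag{4}
$$

### B: Proofs

We obtain Theorem 1 from the following stronger claim.

**Lemma 1.** *If $R$ is an $n$-step splice of positive distributions with $\mathrm{TV}(P,Q)\le\delta$, then*

$$
\sum_x\min\{P(x),Q(x),R(x)\}\ge1-\Phi_n(\delta).
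$$

*In particular, $R$ is within $\Phi_n(\delta)$ of both $P$ and $Q$.*

*Proof:* For $n=1$ the splice is one of the two distributions. Let $n\ge2$.

Suppose first that $\delta\ge1/2$. Put $b=1-\delta$ and $T=1+\min(u_n,v_n)\ge0$. Then $\mathbb ET\ge b$ and $\mathbb ET^2\le\mathbb E(1+u_n)(1+v_n)=1$. The quantity $2bT-b^2T^2$ is at most $1$, and it is at most $T$ because $2b\le1$. Hence the common mass is $\mathbb E\min(1,T)\ge b^2=1-\Phi_n(\delta)$.

Now let $\delta<1/2$. Starting from $s_0$ in Appendix A, define a nondecreasing scale in $(0,1]$:

$$
s_j=\min\{1,\max(s_{j-1},|u_j|,|v_j|)\}\quad(1\le j<n),\qquad s_n=\max(s_{n-1},-u_n).
$$

Put $B_s(u,v)=s+uv/s$. Whenever $u,v\ge-s$,

$$
4\min(u,v)^+\le\frac{(s+u)(s+v)}{s}=B_s(u,v)+u+v .
$$

Since $u_n,v_n\ge-s_n$, this gives

$$
4\,\mathbb E\min(u_n,v_n)^+\le\mathbb EB_{s_n}(u_n,v_n). \tag{5}
$$

We next bound the cost of changing the scale. We claim that

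$$
B_{s_j}(u_j,v_j)-B_{s_{j-1}}(u_j,v_j)\le g_j|d_j|, \tag{6}
$$

where

$$
g_1=1-\frac{s_0}{s_1},\qquad g_j=\frac{2(s_j-s_{j-1})}{s_j+s_{j-1}}\quad(j\ge2).
$$

Write $s=s_{j-1}$ and $s'=s_j$, and assume $s'>s$, since otherwise both sides vanish. Then $s<1$, so the coordinate $x$ that did not move satisfies $|x|\le s$. The coordinate $y$ that moved satisfies $|y|\ge s'$. Both sides of (6) are unchanged if $x$ and $y$ change sign together, so take $y\ge s'$. The left side is $(s'-s)(1-xy/(ss'))$.

For $j=1$ we have $x=0$, and (6) follows from $y\ge s'$. For $j\ge2$, it is equivalent to

$$
2ss'(y-x)-(s+s')(ss'-xy)\ge0 .
$$

This expression is affine in $x$. At $x=-s$ it equals $s(s'-s)(y-s')$. At $x=s$ it equals $2ss'(y-s)+s(s+s')(y-s')$. Both values are nonnegative, which proves (6).

Because $uv$ is a martingale, $\mathbb EB_{s_{j-1}}(u_j,v_j)=\mathbb EB_{s_{j-1}}(u_{j-1},v_{j-1})$. Summing (6) gives

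$$
\mathbb EB_{s_n}(u_n,v_n)\le s_0+\sum_{j=1}^n\mathbb E\big[g_jd_j^++g_jd_j^-\big].
$$

The term $g_nd_n^-$ is zero, since $g_n>0$ implies $u_n<-s_{n-1}\le v_n$. Also, $d_j^+$ and $d_j^-$ are submartingales, and $g_j\ge0$ is known at step $j$. Thus

$$
\mathbb EB_{s_n}(u_n,v_n)\le s_0+\mathbb E\Big[d_n^+\sum_{j\le n}g_j\Big]+\mathbb E\Big[d_n^-\sum_{j\le n-1}g_j\Big]. \tag{7}
$$

For $j\ge2$ we have $g_j=2\tanh\big(\frac12\log(s_j/s_{j-1})\big)$. The function $\tanh$ is concave and increasing on $[0,\infty)$, and the scale never exceeds $1$. So on every path, for $0\le k<n$,

$$
\sum_{j\le k+1}g_j\le1-\frac{s_0}{s_1}+2h_k(1/s_1)\le c_k .
$$

The right side of (7) is therefore at most $s_0+\delta(c_{n-1}+c_{n-2})$. Combining this with (3), (4) and (5) proves the lemma. $\square$

**Proof of Theorem 1.** Lemma 1 gives $\mathrm{TV}(R_f,Q)\le\Phi_{2K}(\delta)$, which bounds the direct effect.

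The distributions $R_f$ and $P_f$ have the same kernel for $W_K$, so deleting $W_K$ does not change their distance. Deleting it also cannot increase $\mathrm{TV}(P_f,Q)$. Lemma 1 with $n=2K-1$ now gives $\mathrm{TV}(R_f,P_f)\le\Phi_{2K-1}(\delta)$, which bounds the indirect effect.

If $f$ is the best path-specific policy, then $\mathrm{Adv}\le-\mathrm{IE}(f)$. Finally, $R_{a'}=Q$ and every overall value is at most $\mathbb E_QY+\delta$, so $\mathrm{Adv}\ge-\delta$. $\square$

For Theorem 2, we first construct an extremal splice.

**Lemma 2.** *Let $n\ge2$ and $0<\delta<1$. There are kernels for $P$ and $Q$ on $\{0,1\}^n$ such that the splice $R$ whose last kernel comes from $P$ has these properties.*

*(i) $P$ and $Q$ agree except at two points $x_P$ and $x_Q$, whose last coordinates are $1$ and $0$ respectively. At these points, $P(x_P)=Q(x_Q)=\delta$ and $Q(x_P)=P(x_Q)=R(x_Q)=0$.*

*(ii) $R(X_n=1)-Q(X_n=1)=\Phi_n(\delta)$.*

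*Proof:* Let $\delta<1/2$, and take $(z,z')$ from Appendix A. We specify $R$ together with the pair $(u,v)$. When $u$ moves, $P$ uses the kernel of $R$, and $Q$ uses that kernel multiplied by $(1+u_j)/(1+u_{j-1})$. When $v$ moves, the roles are reversed. Kernels at unreached histories are arbitrary.

The variable $X_1$ selects one of two branches. Each has its own levels $r_j$, with $r_0=0$.

| Branch | Probability | Sign of $u$ | Sign of $v$ | Levels, in geometric progression |
|---|---|---|---|---|
| I | $\delta z$ | $-$ | $+$ | from $r_1=1/z$ to $r_n=1$ |
| II | $\delta z'$ | $+$ | $-$ | from $r_1=1/z'$ to $r_{n-1}=1$ |

At step 1, the moving coordinate goes to magnitude $r_1$, with its sign in the table. Its mean is zero, because each branch contributes $\delta$ in absolute value.

At step $j+1$, provided $r_{j+1}$ is defined, the moving coordinate is at $\sigma r_{j-1}$ and the other is at $-\sigma r_j$, where $\sigma$ is the mover's sign. With probability $(r_{j-1}+r_j)/(r_j+r_{j+1})$, it moves to $\sigma r_{j+1}$ and $X_{j+1}=1$. Otherwise it moves to $-\sigma r_j$ and $X_{j+1}=0$. This preserves its mean.

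In the second case $u=v$, and we say the path has *stopped*. Any remaining variables are then $0$, except that $X_n=1$ if the common value is negative. A path that stops at step $n$ has a positive common value, so this rule is consistent.

One history remains: the unstopped path on branch II after step $n-1$, where $v=-1$. There we let the kernels of $P$ and $R$ give $X_n=1$, and let the kernel of $Q$ give $X_n=0$. Under $R$, this sets $u_n=-1$.

By induction, the $R$-probability of being on a given branch and unstopped after step $j$ is

$$
\pi_j=\frac{\delta}{r_{j-1}+r_j}.
$$

On stopped paths, $P=Q$. The unstopped path on branch I has $Q$-mass $0$ and $P$-mass $(1+r_{n-1})\pi_n=\delta$. This is $x_P$. The unstopped path on branch II, followed by $X_n=0$, has $Q$-mass $(1+r_{n-2})\pi_{n-1}=\delta$ and no mass under $P$ or $R$. This is $x_Q$, and (i) follows.

On the support of $R$, we have $X_n=1$ exactly when $u_n<0$. The only mass of $Q$ outside that support is at $x_Q$, so $\mathbb Eu_n=-\delta$. Hence

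$$
R(X_n=1)-Q(X_n=1)=\mathbb Eu_n^-=\delta+\mathbb Eu_n^+ .
$$

Put $\tau_j=(r_{j+1}-r_j)/(r_{j+1}+r_j)$, so that $\tau_0=1$. Paths that stop at the positive value $r_j$ contribute

$$
r_j(\pi_j-\pi_{j+1})=\frac\delta2(\tau_{j-1}+\tau_j)
$$

to $\mathbb Eu_n^+$. The relevant indices $j\ge1$ are $n-1,n-3,\ldots$ on branch I and $n-2,n-4,\ldots$ on branch II. Each $\tau_j$ with $j\ge1$ is therefore counted once on its branch, and $\tau_0$ is counted on exactly one branch. Since the levels are geometric,

$$
\mathbb Eu_n^+=\frac\delta2\big[1+h_{n-1}(z)+h_{n-2}(z')\big],
$$

which gives (ii).

For $\delta\ge1/2$, use the same construction with two steps, $z'=1$ and $z=1/\delta-1$. The only level that can exceed $1$ has a positive sign, so the kernels are valid. Here $h_1(z)=1-2\delta$, and the difference in (ii) is $2\delta-\delta^2$. Place $n-2$ constant variables before these two steps. $\square$

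The logarithmic growth does not depend on extreme likelihood ratios. For $\delta<1/2$, omit the exceptional last move on branch II and halve $u$ and $v$. Then $P/R$ and $Q/R$ lie in $[1/2,3/2]$ and $\mathrm{TV}(P,Q)=\delta/2$, while $\mathrm{TV}(R,Q)\ge(\Phi_n(\delta)-\delta)/2$.

**Proof of Theorem 2.** Let the treatments be fair coins, let $a'=0$, and let all kernels depend on the treatments only through $A_1$. We use the kernels of $P$ when $A_1=1$ and those of $Q$ when $A_1=0$. With $W_0$ constant, every policy has either $P_f=R_f=Q$ or $(P_f,R_f)=(P,R)$.

Part (b) is Lemma 2 with $n=2K$, applied to $(M_1,W_1,\ldots,M_K,W_K)$.

For the other parts, write $\Phi=\Phi_{2K-1}(\delta)$. If $K\ge2$, apply Lemma 2 to $(M_1,W_1,\ldots,M_K)$ with the names $P$ and $Q$ exchanged. Then $M_K=0$ at $x_P$ and $M_K=1$ at $x_Q$. Moreover,

$$
R(x_P)=0,\qquad R(M_K=1)-P(M_K=1)=\Phi .
$$

If $K=1$, the same properties hold for $W_0\sim\mathrm{Bernoulli}(\delta)$ and $M_1=W_0(1-A_1)$. Only the decision at $W_0=1$ then matters.

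Let $W_K=M_K$, with two exceptions. Under treatment at $x_P$, let $W_K$ be Bernoulli with mean $\alpha$. Under the reference at $x_Q$, let it be Bernoulli with mean $\beta$. Then $\Delta=\delta$. With $b=P(M_K=1)$,

$$
\mathbb E_PY=b+\alpha\delta,\qquad\mathbb E_QY=b+\beta\delta,\qquad\mathbb E_RY=b+\Phi .
$$

Taking $\alpha=\beta=0$ gives (a).

In general, $(\mathrm{DE},\mathrm{IE})=(\Phi-\beta\delta,\ \alpha\delta-\Phi)$. This includes three vertices of the hexagon in (c), and replacing $W_K$ by $1-W_K$ gives the other three. Both effects are linear in the kernels of $W_K$. Mixtures of these kernels still agree between the arms away from $x_P$ and $x_Q$, so they keep $\Delta=\delta$. This proves (c). The point $(\mathrm{DE},\mathrm{IE})=(0,\delta)$ gives (d). $\square$

Theorem 3 rests on a multiplicative analogue of Lépingle's inequality [9]. Step 1 of its proof is a version of an estimate of Kontorovich [8], and Step 2 uses the argument for Fefferman's inequality found in [7]. We give both in full.

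**Lemma 3.** *Let $\mathcal F_0\subseteq\mathcal G_1\subseteq\mathcal F_1\subseteq\cdots\subseteq\mathcal G_N\subseteq\mathcal F_N$ be $\sigma$-fields on a finite space with distribution $Q$. Let $\ell_k>0$ be $\mathcal F_k$-measurable, with $\mathbb E_Q[\ell_k\mid\mathcal F_{k-1}]=1$. For $S\subseteq\{1,\ldots,N\}$, let $Q_S$ have density $\prod_{k\in S}\ell_k$ with respect to $Q$. Suppose $\mathrm{TV}(Q_S,Q)\le\delta$ for every $S$. Then $\Lambda=\prod_k\mathbb E_Q[\ell_k\mid\mathcal G_k]$ satisfies*

$$
\mathbb E_Q(1-\Lambda)^+=\mathbb E_Q(\Lambda-1)^+\le161\,\delta .
$$

*Proof:* The equality holds because $\mathbb E_Q\Lambda=1$. We will use the elementary inequalities

$$
(1-xy)^+\le(1-x)^++(1-y)^+,\qquad(1-x/y)^+\le(1-x)^++(y-1)^+ \tag{8}
$$

for $x,y>0$.

Let $\bar Q$ be the average of the $Q_S$, with expectation $\bar{\mathbb E}$. Its density is $\prod_k(1+\ell_k)/2$. We have $\mathrm{TV}(\bar Q,Q)\le\delta$ and $\mathrm{TV}(Q_S,\bar Q)\le2\delta$. Put $\theta_k=(\ell_k-1)/(\ell_k+1)\in(-1,1)$. Bayes' rule gives

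$$
\bar{\mathbb E}[\theta_k\mid\mathcal F_{k-1}]=0,\qquad
\phi_k:=\bar{\mathbb E}[\theta_k\mid\mathcal G_k]=\frac{\mathbb E_Q[\ell_k\mid\mathcal G_k]-1}{\mathbb E_Q[\ell_k\mid\mathcal G_k]+1}.
$$

In particular, $\Lambda=\prod_k(1+\phi_k)\big/\prod_k(1-\phi_k)$. Let $\rho=\bar{\mathbb E}\min(1,\|\theta\|)$, with the Euclidean norm.

*Step 1: $\rho\le8\delta$.* For a fixed vector $\theta$, let $\nu_\theta$ be the distribution of independent signs $\epsilon_k$ with means $\theta_k$. The density of $Q_S$ with respect to $\bar Q$ is $\prod_k(1+\epsilon_k\theta_k)$, where $\epsilon_k=1$ exactly for $k\in S$. Averaging over $S$ gives $\bar{\mathbb E}\,\mathrm{TV}(\nu_\theta,\nu_0)\le2\delta$. So it suffices to prove

$$
\mathrm{TV}(\nu_\theta,\nu_0)\ge\tfrac14\min(1,\|\theta\|).
$$

Replacing each sign by a fair one with a fixed probability shrinks $\theta$, preserves $\nu_0$, and cannot increase the distance. We may therefore assume $0<t=\|\theta\|\le1$.

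The function $\operatorname{Im}\prod_k(1+\mathrm i\,\epsilon_k\theta_k/t)$ has absolute value at most $\sqrt e$, and has mean zero under $\nu_0$. Under $\nu_\theta$, its mean is $E_1-E_3+E_5-\cdots$, where $E_j$ is the $j$th elementary symmetric polynomial in the numbers $\theta_k^2/t$. Here $E_1=t$ and $E_{j+1}\le tE_j/(j+1)$, so this mean is at least $t-t^3/6\ge5t/6$. Hence $\mathrm{TV}(\nu_\theta,\nu_0)\ge5t/(12\sqrt e)\ge t/4$.

*Step 2: for either fixed sign, $D_k=\prod_{l\le k}(1\pm\phi_l)$ satisfies $\bar{\mathbb E}(1-D_N)^+\le10\rho$.* The process $D$ is a positive $\bar Q$-martingale with mean $1$. Let $T$ be the first $k$ at which $D_k>2$ or $\sum_{l\le k}\theta_l^2>1$, with $T=N$ if there is none. Put

$$
\xi_k=\mathbb I(k\le T)\,D_{k-1}\theta_k,\qquad\Gamma_k=\Big(\sum_{l\le k}\xi_l^2\Big)^{1/2},\qquad\eta=\bar{\mathbb E}(D_T-1)^+ .
$$

Then $\Gamma_N\le2\sqrt2\min(1,\|\theta\|)$ and $D_T-1=\pm\sum_k\bar{\mathbb E}[\xi_k\mid\mathcal G_k]$.

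Let $I=\mathbb I(D_T>1)$ and $y_k=\bar{\mathbb E}[I\mid\mathcal G_k]-\bar{\mathbb E}[I\mid\mathcal F_{k-1}]$. Since $\bar{\mathbb E}[\xi_k\mid\mathcal F_{k-1}]=0$, the Cauchy–Schwarz inequality gives

$$
\eta=\pm\,\bar{\mathbb E}\sum_k\xi_ky_k\le\Big(\bar{\mathbb E}\sum_k\frac{\xi_k^2}{\Gamma_k}\Big)^{1/2}\Big(\bar{\mathbb E}\sum_k\Gamma_ky_k^2\Big)^{1/2},
$$

with $0/0=0$. The first sum is at most $2\Gamma_N$, because $\xi_k^2/\Gamma_k\le2(\Gamma_k-\Gamma_{k-1})$. For the second, orthogonality of martingale increments gives

$$
\bar{\mathbb E}\Big[\sum_{k\ge l}y_k^2\ \Big|\ \mathcal F_l\Big]\le y_l^2+\operatorname{Var}_{\bar Q}(I\mid\mathcal F_l)\le\frac54 .
$$

Writing $\Gamma_k=\sum_{l\le k}(\Gamma_l-\Gamma_{l-1})$, we get $\bar{\mathbb E}\sum_k\Gamma_ky_k^2\le\frac54\bar{\mathbb E}\Gamma_N$. Thus $\eta\le\sqrt{5/2}\;\bar{\mathbb E}\Gamma_N\le2\sqrt5\,\rho$. Finally,

$$
\bar{\mathbb E}(1-D_N)^+\le\bar{\mathbb E}(1-D_T)^++\bar Q(D_T>2)+\bar Q(\|\theta\|>1)\le2\eta+\rho\le10\rho .
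$$

*Step 3.* Since $\bar{\mathbb E}D_N=1$, Step 2 also bounds $\bar{\mathbb E}(D_N-1)^+$. By (8), $\bar{\mathbb E}(1-\Lambda)^+\le20\rho\le160\delta$. The integrand lies in $[0,1]$, so passing from $\bar Q$ to $Q$ adds at most $\delta$. $\square$

**Proof of Theorem 3.** Let $\lambda_Z$ be the ratio of the kernel of $Z$ under $f^Z$ to its kernel under $a'$. Then

$$
\mathrm{TV}(R_{\mathfrak f},Q)=\mathbb E_Q\Big(1-\prod_Z\lambda_Z\Big)^+ .
$$

Group the variables by type, $M$ or $W$, and by stage modulo $2L-1$. There are at most $2(2L-1)$ groups. By (8), it suffices to prove a bound of $322\delta$ for the product over each group.

Fix a group $Z_1,\ldots,Z_N$, at stages $i_1<\cdots<i_N$. For $S\subseteq\{1,\ldots,N\}$, consider the overall policy that follows $f^{Z_k}$ at stages $i_k-L+1,\ldots,i_k$ for each $k\in S$, and follows $a'$ elsewhere. Stages outside $1,\ldots,K$ are ignored.

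The $k$th treatment period enters only the kernels in the block of stages $i_k-L+1,\ldots,i_k+L-1$. These blocks are disjoint. So the distribution under this policy has density $\prod_{k\in S}\ell_k$ with respect to $Q$. Here $\ell_k$ is the product of the kernel ratios in block $k$ when period $k$ is used, and does not depend on $S$.

Let $\mathcal F_k$ be generated by the record through block $k$, and $\mathcal F_0$ by the record before the first block. Since $\Delta\le\delta$, the hypotheses of Lemma 3 hold.

Apply the lemma twice. First let $\mathcal G_k$ be generated by the record through $Z_k$, and then by the record strictly before $Z_k$. Call the resulting products $\Lambda$ and $\Lambda'$. In either case, $\mathbb E_Q[\ell_k\mid\mathcal G_k]$ is the product of the kernel ratios in block $k$ up to that point. The last $L$ treatments before $Z_k$ follow $f^{Z_k}$, so $\Lambda/\Lambda'=\prod_k\lambda_{Z_k}$. By (8),

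$$
\mathbb E_Q\Big(1-\prod_k\lambda_{Z_k}\Big)^+\le161\delta+161\delta .
$$

Summing over the groups gives at most $644(2L-1)\delta\le1300L\delta$. $\square$

**Proof of Theorem 4.** The reference is an overall policy, so Theorem 3 bounds the advantage of either class by $cL\delta$. The advantage is also at most $1$. For the policies $R_f$, it is at most $\Phi_\infty(\delta)$ by Theorem 1. These facts give both upper bounds.

For the lower bounds, any model with $L$ stages can be preceded by $K-L$ inert stages, and then has carry-over at most $L$. Theorem 2(a) gives the advantage $\Phi_{2L-1}(\delta)\ge\delta$. For $L\ge2$ and $\delta\le1/2$, take $z=z'=1/(2\delta)$ in (2) and use $\tanh t\ge\frac34\min(t,1)$. This yields

$$
\Phi_{2L-1}(\delta)\ge\delta\Big[\frac32+\frac34\min\Big\{2L-3,\ \frac12\log\frac1{2\delta}\Big\}\Big],
$$

which proves the first claim.

For edgewise policies, take $L$ stages with constant mediators, $W_0=0$, $a'=0$ and $Y=W_L$. Let the state $W_i=1$ be absorbing. If $W_{i-1}=0$, let $W_i=1$ with probability $\delta$ when $A_i=1$ and all earlier treatments were $0$. In all other cases let $W_i=0$.

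An overall policy gets at most one chance of success, so $\Delta=\delta$ and the best overall value is $\delta$. Now set every edge $A_i\to W_i$ to $1$ and every other treatment edge to $0$. This edgewise policy gets $L$ chances, and its advantage is $1-(1-\delta)^L-\delta$.

The first construction already gives an advantage of at least $\delta$. The larger of the two is at least

$$
\tfrac12\big[1-(1-\delta)^L\big]\ge\tfrac14\min\{L\delta,1\}.
$$

Mixing the kernels with uniform components preserves the bound on carry-over, so both lower bounds also hold as suprema over positive models. $\square$
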